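\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\hU}{\widehat U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A Sharp Threshold for the Khatri--Rao Elbow\\
in Two Low-Dimensional Views with Generic Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KRAFTY method of Gao, Lubberts and Pensky reads the number $K$ of joint clusters from the scree plot of a Khatri--Rao product of single-view embeddings. Its theory requires one embedding dimension per single-view cluster. We determine how far this requirement can be lowered. Suppose that two views have generic cluster centres in $\R^r$, $r\ge2$, and that every single-view cluster is a union of at most $\Delta$ joint clusters. We prove that the noiseless product has rank $\min(K,r^2)$ for all such configurations if and only if $\Delta\le r/2$. We also find exactly the largest $K$ up to which rank $K$ is guaranteed. It is $r^2$ for $\Delta\le r/2$, it is $2\Delta(r+1-\Delta)-1$ for $r/2<\Delta\le r$, and it is $r$ for $\Delta>r$. For large $r$ it therefore falls by about half at the threshold. The extremal configurations are rank deficient for every choice of centres. With fixed centres, balanced clusters and consistent, incoherent embeddings, the observed singular values drop at the rank, so these configurations produce a sharp elbow at the wrong place. We give an extension to unequal dimensions and a sufficient condition for any number of views.
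\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When several datasets each partition the same entities, the joint clusters are the nonempty intersections of the single-view clusters. Gao, Lubberts and Pensky \cite{GLP} recover them from the row-wise Kronecker product of the single-view label matrices or spectral embeddings. Their method, KRAFTY, rests on the fact that without noise this product has rank exactly $K$, the number of joint clusters. This is the source of both the orthogonal joint clusters and the elbow in the scree plot.

The fact is immediate when a view with $K_v$ clusters has $K_v$ linearly independent centres, as it does throughout the theory in \cite{GLP}. That condition fails for a mixture with fewer features than components, and for a random dot product graph with fewer latent dimensions than blocks. It also fails in the simulations of \cite{GLP} that place four clusters in the plane. When it holds, it can be wasteful, since the product has $K_1K_2$ columns even if $K$ is close to $K_1$.

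We ask how few dimensions the elbow needs. Two views of dimension $r$ give $r^2$ columns, so $r\ge K^{1/2}$ is necessary. For generic centres, we show that nothing else is needed as long as no single-view cluster splits into more than $r/2$ joint clusters. For example, if $K=100$ and every single-view cluster splits in two, then ten dimensions per view give full rank, where \cite{GLP} uses fifty. The threshold $r/2$ is exact, and we also solve the extremal problem above it.

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The transposed Khatri--Rao product $A\odot A'$ has rows $A(i,:)\otimes A'(i,:)$. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|A\|_{2,\infty}$ for the largest row norm. The $k$th largest singular value is $\sigma_k(A)$, taken to be zero when $k$ exceeds a dimension of $A$. The field with $q$ elements is $\F_q$.

\subsection{The Model}

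Until Section~\ref{sec:many} there are two views. A \emph{configuration} is a nonempty set $S\subseteq[K_1]\times[K_2]$ that meets every row and column. Its $K=|S|$ elements are the joint clusters, and each of $n$ entities belongs to one of them. Let $Z\in\{0,1\}^{n\times K}$ and $Z^{(v)}\in\{0,1\}^{n\times K_v}$ be the joint and single-view membership matrices.

We regard $S$ as the edge set of a bipartite graph. The letters $a$ and $b$ always denote clusters of views 1 and 2. Their neighbourhoods are $N(a)$ and $N(b)$, and their degrees are $d_a=|N(a)|$ and $e_b=|N(b)|$. The \emph{splitting numbers}
\[
\Delta_1=\max_a d_a,\qquad \Delta_2=\max_b e_b
\]
are the largest numbers of joint clusters that view 1 and view 2 merge into one.

The clusters have centres $x_a\in\R^{r_1}$ and $y_b\in\R^{r_2}$, which form the rows of $\M^{(1)}$ and $\M^{(2)}$. The signal in view $v$ is $G^{(v)}=Z^{(v)}\M^{(v)}$. It may be the mean of a data matrix or the matrix of latent positions of a graph. We allow $r_v<K_v$.

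Let $B\in\R^{K\times r_1r_2}$ have rows $x_a\otimes y_b$, $(a,b)\in S$. The \emph{generic rank} $\rho(S;r_1,r_2)$ is the maximum of $\rank B$ over all centres. Minors of $B$ are polynomials in the centres, so the maximum is attained outside a set of Lebesgue measure zero. Clearly $\rho\le\min(K,r_1r_2)$. The difficulty in proving equality is that different rows of $B$ share centres.

\subsection{Related Work}

Mixture models in which the table of joint memberships has empty cells were studied in \cite{Car} by penalized likelihood. The rank of a Khatri--Rao product is well understood when no centre is shared, that is, when $\Delta_1=\Delta_2=1$. General position then gives rank at least $\min(K,r_1+r_2-1)$ \cite{SB}, and generic centres give $\min(K,r_1r_2)$ \cite{JST,AMR}. Smoothed versions appear in \cite{BCMV}. In that case each view already separates all joint clusters, so these results do not cover the situation for which KRAFTY was designed.

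With shared centres, $\rho$ is the rank function of the generic tensor matroid. Brakensiek et al.\ \cite{BDGGL} relate this matroid by duality to bipartite rigidity \cite{KNN}, low-rank matrix completion \cite{KTT} and maximally recoverable product codes. Combinatorial descriptions are available when one dimension is at most three \cite{BDGGL}, and in cases where the differences $K_v-r_v$ are at most two \cite{Ber,BDGGL}. The natural counting conditions are insufficient in general \cite{KNN,HPYW}. We know of no earlier result that determines the rank, in arbitrary dimension, for all configurations with prescribed splitting numbers larger than one. Theorem~\ref{th:main} can be read as a bipartite counterpart of the minimum-degree condition that Krivelevich, Lew and Michaeli \cite{KLM} conjectured for graph rigidity. We make no claim about their conjecture.

Our main proof borrows two ideas. Sorting bilinear forms by rank and counting over finite fields is familiar from work on geometric rank \cite{KMZ}. Controlling a bounded-degree bipartite graph through its neighbourhoods goes back to Kahn \cite{Kahn} and Galvin and Tetali \cite{GT}; we use Finner's inequality \cite{Fin} for this step. The other proofs use specialization of centres, in the spirit of \cite{AOP}, and leave-one-out distances, as in \cite{BCMV}.

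Section~\ref{sec:method} connects KRAFTY with $B$ and constructs the obstructions. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses them. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{KRAFTY with Low-Dimensional Views}

Let $G^{(v)}=U^{(v)}\Lambda_vQ_v^\top$ be a singular value decomposition that retains only the nonzero singular values. The columns of $U^{(v)}$ are the target of a spectral embedding of view $v$. With $U^{(1,2)}=U^{(1)}\odot U^{(2)}$, the mixed-product rule gives
\begin{equation}\label{eq:ZB}
U^{(1,2)}(\Lambda_1\otimes\Lambda_2)(Q_1\otimes Q_2)^\top=G^{(1)}\odot G^{(2)}=ZB .
\end{equation}
If every joint cluster is occupied, it follows that $\rank U^{(1,2)}=\rank B$. The column space of $U^{(1,2)}$ equals that of $Z$ exactly when $\rank B=K$. We study the embedding version of the algorithm of \cite{GLP}, changing only the dimension of its inputs.

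\begin{algo}\label{alg}
\emph{Input:} estimates $\hU^{(v)}$ of $U^{(v)}$, the number $K$, and a fixed $\epsilon>0$.
\begin{enumerate}
\item Form $\hU^{(1,2)}=\hU^{(1)}\odot\hU^{(2)}$ and the matrix $\hU$ of its $K$ leading left singular vectors.
\item Return a $(1+\epsilon)$-approximate $k$-means partition of the rows of $\hU$ into $K$ groups.
\end{enumerate}
When $K$ is unknown, it is chosen from the scree plot of $\hU^{(1,2)}$.
\end{algo}

\begin{remark}\label{rem:bilinear}
An upper bound on $\rho$ applies beyond this algorithm. Take any embeddings of dimensions $r_1,r_2$ that are constant on single-view clusters, and combine them row by row with any bilinear map. The result has the form $ZBL$ for some centres and some matrix $L$, so its rank is at most $\rho(S;r_1,r_2)$.
\end{remark}

\subsection{Two Obstructions}

\begin{example}[Two blocks]\label{ex:blocks}
Let $r_1=r_2=r$ and $r/2<\Delta\le r$. Give each view $r+1$ clusters. Divide those of view 1 into sets $I_1,I_2$ of sizes $\Delta$ and $r+1-\Delta$. Divide those of view 2 into sets $J_1,J_2$ of sizes $r+1-\Delta$ and $\Delta$. Put
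\[
S=(I_1\times J_1)\cup(I_2\times J_2),\qquad K=2\Delta(r+1-\Delta).
\]
Both splitting numbers equal $\Delta$. Generic centres satisfy relations $\sum_a\alpha_ax_a=0$ and $\sum_b\beta_by_b=0$ in which every coefficient is nonzero. In each relation the sum over the first set is minus the sum over the second. Hence
\[
\sum_{(a,b)\in I_1\times J_1}\alpha_a\beta_b\,x_a\otimes y_b
=\sum_{(a,b)\in I_2\times J_2}\alpha_a\beta_b\,x_a\otimes y_b ,
\]
and $\rho(S;r,r)<K$.
\end{example}

Here each view is only one dimension short of what \cite{GLP} assumes. For $r=3$ and $\Delta=2$ there are eight joint clusters and nine columns, but the rank never exceeds seven. Up to an isolated edge, this case is the complement of a known counterexample to the counting conditions \cite{KNN,HPYW}.

\begin{example}[Stars]\label{ex:stars}
Let $r_1,r_2\ge2$. Let $S$ be a disjoint union of $r_1-1$ stars with hubs in view 1 and $\Delta_1$ edges each, and $r_2-1$ stars with hubs in view 2 and $\Delta_2$ edges each. Choose nonzero vectors $\xi$ and $\eta$ orthogonal to the centres of the hubs in views 1 and 2, respectively. Then $B(\xi\otimes\eta)=0$, so $\rho<r_1r_2$. On the other hand, $K=(r_1-1)\Delta_1+(r_2-1)\Delta_2$, and this is at least $r_1r_2$ exactly when
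\begin{equation}\label{eq:fail}
\frac{\Delta_1-1}{r_2-1}+\frac{\Delta_2-1}{r_1-1}>1 .
\end{equation}
\end{example}

Both examples are elementary. The work lies in ruling out worse ones.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

The results on rank are algebraic. The following conditions are used only in Theorem~\ref{th:stat}, which transfers them to noisy data.

\begin{assumption}[Fixed generic centres]\label{a:gen}
The configuration, the dimensions and the centres do not depend on $n$, and $\rank B=\rho(S;r_1,r_2)$.
\end{assumption}

\begin{assumption}[Balance]\label{a:bal}
For some $c_0>0$, every joint cluster has at least $c_0n$ members.
\end{assumption}

\begin{assumption}[Accurate embeddings]\label{a:emb}
For $v=1,2$ there are orthogonal matrices $W^{(v)}$ with $\|\hU^{(v)}-U^{(v)}W^{(v)}\|=o_P(1)$. In addition, $\|\hU^{(2)}\|_{2,\infty}=O_P(n^{-1/2})$.
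\end{assumption}

The rank condition in Assumption~\ref{a:gen} holds almost surely if the centres are drawn from a joint density. Assumptions~\ref{a:bal} and~\ref{a:emb} are the balance, consistency and incoherence conditions of \cite{GLP}, stated for embeddings of the reduced dimension.

\subsection{Rank of the Khatri--Rao Product}

\begin{theorem}[Threshold for maximal rank]\label{th:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every configuration with
\begin{equation}\label{eq:cond}
\frac{\Delta_1}{r_2}+\frac{\Delta_2}{r_1}\le1
\end{equation}
satisfies $\rho(S;r_1,r_2)=\min(K,r_1r_2)$.
\item[(b)] Let $r\ge2$ and $\Delta\ge1$ be integers. The equality $\rho(S;r,r)=\min(K,r^2)$ holds for all configurations with splitting numbers at most $\Delta$ if and only if $\Delta\le r/2$.
\end{enumerate}
\end{theorem}

There is no restriction on $K_1$, $K_2$ or the shape of the graph. For unequal parameters, Example~\ref{ex:stars} shows that the conclusion can fail under \eqref{eq:fail}. Thus \eqref{eq:cond} is optimal up to a shift of one in each parameter.

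Define $K^*(r,\Delta)$ as the largest integer $k$ such that $\rho(S;r,r)=|S|$ for every configuration with $|S|\le k$ and splitting numbers at most $\Delta$.

\begin{theorem}[Exact capacity]\label{th:cap}
For all integers $r,\Delta\ge1$,
\[
K^*(r,\Delta)=
\begin{cases}
r^2, & \Delta\le r/2,\\
2\Delta(r+1-\Delta)-1, & r/2<\Delta\le r,\\
r, & \Delta>r.
\end{cases}
\]
\end{theorem}

In particular, Example~\ref{ex:blocks} is a smallest rank-deficient configuration for its $r$ and $\Delta$, and its generic rank is exactly $K-1$. The values for $r=10$ show the jump at the threshold:
\[
\begin{array}{c|ccccccc}
\Delta & \le5 & 6 & 7 & 8 & 9 & 10 & \ge11\\ \hline
K^*(10,\Delta) & 100 & 59 & 55 & 47 & 35 & 19 & 10
\end{array}
\]

Say that the centres are in \emph{general position} if any $r_v$ or fewer centres of view $v$ are linearly independent. This condition guarantees much less than genericity. The following is a simple extension of the bound in \cite{SB} to shared centres.

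\begin{proposition}[General position]\label{pr:gp}
If the centres are in general position, $\Delta_1\le r_2$, $\Delta_2\le r_1$ and $K\le r_1+r_2-1$, then $\rank B=K$. The conclusion can fail for $K=r_1+r_2$, even when $\Delta_1=\Delta_2=1$.
\end{proposition}

\subsection{The Elbow and Joint Cluster Recovery}

\begin{theorem}[Location of the elbow]\label{th:stat}
Let Assumptions~\ref{a:gen}--\ref{a:emb} hold and write $\rho=\rho(S;r_1,r_2)$. There is $c>0$, depending on $S$, $c_0$ and the centres, such that as $n\to\infty$,
\[
\PP\{\sqrt n\,\sigma_\rho(\hU^{(1,2)})\ge c\}\to1,\qquad
\sqrt n\,\sigma_{\rho+1}(\hU^{(1,2)})=o_P(1).
\]
If $\rho=K$, then Algorithm~\ref{alg} misclassifies $o_P(n)$ entities, up to a permutation of the labels.
\end{theorem}

The perturbation argument follows \cite{GLP}; what is new is the value of $\rho$. If \eqref{eq:cond} holds and $K\le r_1r_2$, the consistency and the elbow proved in Theorems 2 and 6 of \cite{GLP} persist in the reduced dimension. Under \eqref{eq:cond}, a shortage of dimensions is also visible. If $K>r_1r_2$, then none of the $r_1r_2$ singular values is negligible.

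For $r_1=r_2=r\ge2$ and $\Delta>r/2$, this protection is lost. In Example~\ref{ex:blocks} the singular values become negligible after position $K-1$, with columns to spare. More data only make this misleading elbow sharper.

\subsection{Any Number of Views}\label{sec:many}

Now let $S\subseteq\prod_{v=1}^V[K_v]$, and let the centres of view $v$ be $\mu^{(v)}_k\in\R^{r_v}$. The rows of $B$ are $\bigotimes_v\mu^{(v)}_{s_v}$, $s\in S$, and the generic rank is defined as before.

\begin{theorem}[A sufficient condition for $V$ views]\label{th:many}
Suppose that
\begin{equation}\label{eq:kraft}
\sum_{s'\in S\setminus\{s\}}\ \prod_{v:\,s'_v\ne s_v}\frac1{r_v}<1\qquad\text{for every }s\in S .
\end{equation}
Then the generic rank is $K$. Moreover, if the centres are independent standard Gaussian vectors and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\sigma_K(B)\ge K^{-1/2}\{\delta/(2VK)\}^V .
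\]
\end{theorem}

Two consequences show what this condition achieves. First, suppose that all views have dimension $r$ and that any two joint clusters differ in at least $d$ views. Then \eqref{eq:kraft} holds whenever $K\le r^d$. This bound is exact, since $r^d+1$ joint clusters with distinct labels in $d$ views and common labels in the rest give dependent rows.

Second, for nonempty $D\subseteq[V]$ let $N_D$ be the largest number of joint clusters that agree in all views outside $D$. Rank $K$ requires $N_D\le\prod_{v\in D}r_v$ for every $D$. Conversely, suppose that $N_D\le\prod_{v\in D}(c_Vr_v)$ for every $D$, where $c_V=2^{1/V}-1$. Then the sum in \eqref{eq:kraft} is at most
\[
\sum_{D\neq\emptyset}\frac{N_D-1}{\prod_{v\in D}r_v}<(1+c_V)^V-1=1 .
\]
So these counts determine the required dimensions, for every configuration, up to a factor that depends only on $V$.

\section{Discussion}\label{sec:disc}

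For two views of equal dimension with generic centres, Theorems~\ref{th:main} and~\ref{th:cap} give the exact worst-case range, in terms of $K$, $r$ and $\Delta$, of the rank identity behind KRAFTY. The negative results concern row-wise bilinear combinations of low-dimensional embeddings, as in Remark~\ref{rem:bilinear}. They do not say that $K$ is unidentifiable. If each view can be clustered consistently, the label version of KRAFTY still applies. This is a structural reason to prefer labels when single-view clusters split many times.

Theorem~\ref{th:main} also has a consequence for matrix completion. Take a generic $m\times m$ matrix of rank $m-r$, and let the columns of $\M^{(1)}$ and $\M^{(2)}$ be bases of its left and right kernels. The tangent directions to the rank $m-r$ matrices that are supported on $S$ are exactly the linear relations among the rows of $B$. By the Jacobian criterion \cite{KTT}, any $r^2$ missing entries, with at most $r/2$ in each row and column, are therefore determined up to finitely many choices. A dimension count allows no more than $r^2$.

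Two questions remain. The constant $c$ in Theorem~\ref{th:stat} is not uniform in the centres, and we bound $\sigma_K(B)$ explicitly only under \eqref{eq:kraft}. A polynomial bound throughout the range of Theorem~\ref{th:main} would be useful. We also do not know an exact analogue of Theorem~\ref{th:main} for three or more views.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}

We use the following special case of Finner's inequality.

\begin{lemma}[Finner \cite{Fin}]\label{lem:finner}
Consider finitely many independent random variables and finitely many events $E_b$, each determined by a subset of the variables. Let $\Delta\ge1$ be a real number such that every variable belongs to at most $\Delta$ of these subsets. Then $\PP(\bigcap_bE_b)\le\prod_b\PP(E_b)^{1/\Delta}$.
\end{lemma}

\paragraph{Step 1: reduction to a finite field.}
For part (a) we may assume that $K=r_1r_2$. If $K$ is larger, delete edges and discard isolated vertices. If $K$ is smaller, add disjoint edges on new vertices. Neither operation increases a splitting number, and the claim for the new configuration implies the claim for the old one.

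Now $\det B$ is a polynomial in the centres with integer coefficients, and we must show that it is not the zero polynomial. It suffices to find a prime $q$ and centres over $\F_q$ at which it does not vanish. Draw all $x_a\in\F_q^{r_1}$ and $y_b\in\F_q^{r_2}$ independently and uniformly. If $\det B=0$, then for some $1\le j\le\min(r_1,r_2)$ the event
\[
\mathcal E_j=\{\text{some }A\in\F_q^{r_1\times r_2}\text{ of rank }j\text{ has }x_a^\top Ay_b=0\text{ for all }(a,b)\in S\}
\]
occurs. We fix $j$ and prove that $\PP(\mathcal E_j)\to0$ as $q\to\infty$. Constants in $O(\cdot)$ do not depend on $q$.

By \eqref{eq:cond}, there are $\theta_1,\theta_2>0$ with
\[
\theta_1+\theta_2=1,\qquad \Delta_1\le\theta_1r_2,\qquad \Delta_2\le\theta_2r_1 .
\]
These conditions and the event $\mathcal E_j$ are symmetric in the two views. Exchanging the views for this $j$ if necessary, we may assume that $\theta_2(r_1-j)\le\theta_1(r_2-j)$. Then
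\begin{equation}\label{eq:lambda}
\lambda:=\frac{\theta_1j+\theta_2(r_1-j)}{\theta_1r_2}\in(0,1].
\end{equation}

\paragraph{Step 2: rank profiles.}
Let $\mathcal C$ contain one $r_1\times j$ basis matrix for each $j$-dimensional subspace of $\F_q^{r_1}$. Each subspace has a basis matrix with $j$ rows forming an identity matrix, so $|\mathcal C|=O(q^{j(r_1-j)})$. Every $A$ of rank $j$ can be written as $CF$, with $C\in\mathcal C$ and $F\in\F_q^{j\times r_2}$ of rank $j$.

Fix $C$. The vectors $\bar x_a=C^\top x_a$ are independent and uniform on $\F_q^j$. The \emph{profile} of $C$ is the random vector $i=(i_b)_b$ given by
\[
i_b=\dim\spn\{\bar x_a:a\in N(b)\},\qquad 0\le i_b\le\min(e_b,j).
\]
There are $O(1)$ possible profiles. If $e_b$ uniform vectors span a space of dimension $i_b$, then some $i_b$ of them span the others. This has probability at most $\binom{e_b}{i_b}q^{-(e_b-i_b)(j-i_b)}$. Each $a$ belongs to at most $\theta_1r_2$ of the sets $N(b)$. Lemma~\ref{lem:finner} therefore gives, for each possible profile $i$,
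\begin{equation}\label{eq:profile}
\PP(C\text{ has profile }i)=O(q^{-P(i)}),\qquad
P(i)=\frac1{\theta_1r_2}\sum_b(e_b-i_b)(j-i_b).
\end{equation}

\paragraph{Step 3: an inequality for profiles.}
Put $I(i)=\sum_bi_b$. We claim that
\begin{equation}\label{eq:tangent}
P(i)\ge j(r_1-j)-\lambda\{I(i)-jr_2\}.
\end{equation}
Consider the convex quadratic
\[
p(t)=\frac{r_1}{\theta_1}(1-t)(j-\theta_2r_1t).
\]
With $t_b=i_b/e_b\in[0,1]$, the bound $e_b\le\theta_2r_1$ gives
\[
(e_b-i_b)(j-i_b)=e_b(1-t_b)(j-e_bt_b)\ge e_b(1-t_b)(j-\theta_2r_1t_b).
\]
Since $\sum_be_b=r_1r_2$, Jensen's inequality yields
\[
P(i)\ge\sum_b\frac{e_b}{r_1r_2}\,p(t_b)\ge p\Big(\frac{I(i)}{r_1r_2}\Big).
\]
At $t_0=j/r_1$ we have
\[
p(t_0)=j(r_1-j),\qquad
p'(t_0)=-\frac{r_1}{\theta_1}\{\theta_1j+\theta_2(r_1-j)\}=-\lambda r_1r_2 .
\]
The function $p$ lies above its tangent at $t_0$, which proves \eqref{eq:tangent}.

\paragraph{Step 4: two union bounds.}
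Fix a profile $i$. We bound the probability that $\mathcal E_j$ occurs through some $A=CF$ in which $C$ has profile $i$.

Suppose first that $I(i)\le jr_2-1$. Then \eqref{eq:tangent} gives $P(i)\ge j(r_1-j)+\lambda$. By \eqref{eq:profile} and a union bound over $\mathcal C$, the probability that any $C$ has this profile is $O(q^{-\lambda})$.

Suppose next that $I(i)\ge jr_2$. Since $\lambda\le1$ by \eqref{eq:lambda}, inequality \eqref{eq:tangent} gives
\[
P(i)+I(i)\ge j(r_1-j)+jr_2 .
\]
Fix $C$ and $F$, and condition on values of the $x_a$ for which $C$ has profile $i$. The vectors $Fy_b$ are independent and uniform on $\F_q^j$. The equations $\bar x_a^\top Fy_b=0$, $a\in N(b)$, impose $i_b$ independent linear conditions on $Fy_b$. So all the equations hold with conditional probability $q^{-I(i)}$. They are unchanged when $F$ is multiplied by a nonzero scalar, and up to such scalars there are $O(q^{jr_2-1})$ choices of $F$. A union bound over $C$ and $F$ gives probability
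\[
O\big(q^{\,j(r_1-j)+jr_2-1-P(i)-I(i)}\big)=O(q^{-1}).
\]

Summing over profiles shows that $\PP(\mathcal E_j)=O(q^{-\lambda})$. Summing over $j$ shows that $\PP(\det B=0)<1$ for all large primes $q$. This proves part (a).

\paragraph{Part (b).}
If $\Delta\le r/2$, apply part (a). Otherwise use Example~\ref{ex:blocks} with splitting number $\Delta_0=\lfloor r/2\rfloor+1\le\min(\Delta,r)$. It has
\[
K=2\Delta_0(r+1-\Delta_0)\le\lfloor(r+1)^2/2\rfloor\le r^2
\]
for $r\ge2$. Hence $\rho<K=\min(K,r^2)$. \qed

\subsection{Proof of Proposition~\ref{pr:gp}}

Fix $(a,b)\in S$. There are at most $r_1+r_2-2$ other edges. At most $r_1-1$ of them contain $b$, and at most $r_2-1$ contain $a$. We can therefore divide them into sets $T_1,T_2$ with $|T_v|\le r_v-1$, placing those that contain $b$ in $T_1$ and those that contain $a$ in $T_2$.

No edge of $T_1$ contains $a$. By general position, there is $\xi$ with $\xi^\top x_a\ne0$ and $\xi^\top x_{a'}=0$ for all $(a',b')\in T_1$. Likewise there is $\eta$ with $\eta^\top y_b\ne0$ and $\eta^\top y_{b'}=0$ for all $(a',b')\in T_2$. Then $\xi\otimes\eta$ is orthogonal to every row of $B$ except $x_a\otimes y_b$. Since $(a,b)$ was arbitrary, the rows are independent.

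For the last assertion, take $K=r_1+r_2$, $S=\{(k,k):k\in[K]\}$ and distinct reals $t_k$. The centres $x_k=(1,t_k,\dots,t_k^{r_1-1})$ and $y_k=(1,t_k,\dots,t_k^{r_2-1})$ are in general position, but $B$ has at most $r_1+r_2-1$ distinct columns. \qed

\subsection{Proof of Theorem~\ref{th:cap}}

Call an edge set $T$ \emph{dependent} in dimensions $(r_1,r_2)$ if the vectors $x_a\otimes y_b$, $(a,b)\in T$, are linearly dependent for every choice of centres. Otherwise they are independent for almost every choice. Write $R_v=r_v+1$.

\begin{lemma}\label{lem:girth}
Let $T$ be dependent in dimensions $(r_1,r_2)$. Suppose that its degrees in view 1 are at most $D_1\le r_2$, and its degrees in view 2 are at most $D_2\le r_1$. Then
\begin{equation}\label{eq:girth}
2|T|\ge R_1R_2-(2D_2-R_1)_+(2D_1-R_2)_+ .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $r_1+r_2$. The right side of \eqref{eq:girth} is nonincreasing in $D_1$ and $D_2$. We may therefore assume that $T$ is a minimal dependent set and that $D_1,D_2$ are its actual maximum degrees. Degrees and neighbourhoods below refer to $T$.

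\emph{Case 1: $D_1=r_2$ and $D_2=r_1$.} This includes the base case $r_1=r_2=1$. Inequality \eqref{eq:girth} reads $|T|\ge r_1+r_2$, which follows from Proposition~\ref{pr:gp}.

\emph{Case 2: $2D_2\ge R_1$ and $D_1<r_2$, or the same with the views exchanged.} By symmetry, assume the former. Choose $b$ with $e_b=D_2$, and remove its edges to obtain $T'$.

The set $T'$ is dependent in dimensions $(r_1,r_2-1)$. Otherwise we could choose centres in those dimensions for which the vectors of $T'$ are independent, and the $D_2\le r_1$ vectors $x_a$, $a\in N(b)$, are independent as well. Embed $\R^{r_2-1}$ in $\R^{r_2}$ and take $y_b$ outside it. All vectors of $T$ would then be independent, a contradiction.

Since $D_1\le r_2-1$, the induction hypothesis applies to $T'$ and gives
\begin{align*}
2|T|&\ge2D_2+R_1(R_2-1)-(2D_2-R_1)(2D_1-R_2+1)_+\\
&\ge R_1R_2+(2D_2-R_1)-(2D_2-R_1)\{(2D_1-R_2)_++1\}.
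\end{align*}
The last expression is the right side of \eqref{eq:girth}.

\emph{Case 3: neither case applies.} Then $2D_2<R_1$. Indeed, suppose that $2D_2\ge R_1$. The failure of Case 2 forces $D_1=r_2$, and so $2D_1\ge R_2$. The failure of its exchanged version then forces $D_2=r_1$, which is Case 1. By symmetry, $2D_1<R_2$ as well.

Choose a view-1 vertex $a$ of smallest positive degree, and any $b\in N(a)$. Let
\[
T_0=\{(a',b')\in T:a'\notin N(b),\ b'\notin N(a)\}.
\]
The vertices of $N(b)$ carry at least $d_ae_b$ edges, none of which is in $T_0$. Thus $|T|\ge d_ae_b+|T_0|$. Define
\begin{gather*}
L_1=\spn\{x_{a'}:a'\in N(b)\setminus\{a\}\},\qquad
L_2=\spn\{y_{b'}:b'\in N(a)\setminus\{b\}\},\\
H=L_1\otimes\R^{r_2}+\R^{r_1}\otimes L_2+\spn\{x_{a'}\otimes y_{b'}:(a',b')\in T_0\}.
\end{gather*}
Every edge outside $T_0\cup\{(a,b)\}$ has an endpoint in $N(b)\setminus\{a\}$ or in $N(a)\setminus\{b\}$. Hence $H$ contains the vectors of all edges other than $(a,b)$. The space $H$ does not depend on $x_a$ or $y_b$, and its codimension is at least $(R_1-e_b)(R_2-d_a)-|T_0|$.

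If this number were positive, then $x_a\otimes y_b\notin H$ for almost all centres, because a nonzero bilinear form vanishes only on a null set. By minimality, the other vectors are independent for almost all centres. This would contradict the dependence of $T$. Therefore $|T_0|\ge(R_1-e_b)(R_2-d_a)$, and
\[
2|T|\ge2d_ae_b+2(R_1-e_b)(R_2-d_a)=R_1R_2+(R_1-2e_b)(R_2-2d_a)\ge R_1R_2 .\qedhere
\]
\end{proof}

We now prove the theorem. If $\Delta\le r/2$, Theorem~\ref{th:main} gives $K^*\ge r^2$, and $r^2+1$ disjoint edges are dependent.

If $r/2<\Delta\le r$, then $2\Delta\ge r+1$. By Lemma~\ref{lem:girth}, every dependent set with degrees at most $\Delta$ has at least
\[
\tfrac12\{(r+1)^2-(2\Delta-r-1)^2\}=2\Delta(r+1-\Delta)
\]
edges. Example~\ref{ex:blocks} attains this number.

If $\Delta>r$, a star with $r+1$ edges is allowed and is dependent. Any set of at most $r$ edges has degrees at most $r$, so it is independent by Proposition~\ref{pr:gp}. \qed

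\subsection{Proof of Theorem~\ref{th:stat}}

Constants may depend on $S$, $c_0$ and the centres. By Assumption~\ref{a:bal}, the diagonal entries of $Z^\top Z$ and of $(Z^{(v)})^\top Z^{(v)}$ lie in $[c_0n,n]$. Hence the diagonal entries of $\Lambda_v$ are of order $\sqrt n$, and $\sigma_k(ZB)\asymp\sqrt n\,\sigma_k(B)$. Equation \eqref{eq:ZB} gives
\begin{equation}\label{eq:sv}
\sigma_k(U^{(1,2)})\asymp n^{-1/2}\sigma_k(B)\qquad\text{for every }k .
\end{equation}
Also $U^{(1)}=G^{(1)}Q_1\Lambda_1^{-1}$, so $\|U^{(1)}\|_{2,\infty}=O(n^{-1/2})$.

Put $\Xi^{(v)}=\hU^{(v)}-U^{(v)}W^{(v)}$. The number of columns is fixed, so $\|\Xi^{(v)}\|_F=o_P(1)$. We have
\[
\Xi:=\hU^{(1,2)}-U^{(1,2)}(W^{(1)}\otimes W^{(2)})
=\Xi^{(1)}\odot\hU^{(2)}+(U^{(1)}W^{(1)})\odot\Xi^{(2)} .
\]
Row norms multiply under $\odot$, and therefore
\[
\|\Xi\|_F\le\|\Xi^{(1)}\|_F\|\hU^{(2)}\|_{2,\infty}+\|U^{(1)}\|_{2,\infty}\|\Xi^{(2)}\|_F=o_P(n^{-1/2}).
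\]
Since $\rank B=\rho$, Weyl's inequality and \eqref{eq:sv} prove the statements about singular values.

Now let $\rho=K$. The column space of $U^{(1,2)}$ has the orthonormal basis $U=Z(Z^\top Z)^{-1/2}$. By Wedin's theorem and the bounds above, $\|\hU-UW\|_F=o_P(1)$ for some orthogonal $W$. Let the $i$th row of $\bar U$ be the fitted $k$-means centre of entity $i$. The matrix $UW$ has $K$ distinct rows and is thus feasible for $k$-means, so
\[
\|\bar U-UW\|_F\le(1+\sqrt{1+\epsilon})\|\hU-UW\|_F=o_P(1).
\]
Call an entity good if its rows in $\bar U$ and $UW$ are within $1/(2\sqrt n)$. All but $o_P(n)$ entities are good. With probability tending to one, every joint cluster therefore contains a good entity. Distinct rows of $UW$ are at least $\sqrt{2/n}$ apart, so the $K$ balls of radius $1/(2\sqrt n)$ around them are disjoint. On this event each ball contains exactly one of the $K$ fitted centres, and every good entity is classified correctly. \qed

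\subsection{Proof of Theorem~\ref{th:many}}

It suffices to prove the statement for Gaussian centres. Fix $s\in S$. For $s'\ne s$ put $H_{s'}=\bigotimes_vL_v$, where $L_v=\spn\{\mu^{(v)}_{s'_v}\}$ if $s'_v\ne s_v$, and $L_v=\R^{r_v}$ otherwise. The space $H=\sum_{s'\ne s}H_{s'}$ contains all rows of $B$ other than row $s$. It does not depend on the centres $\mu^{(v)}_{s_v}$, $v\in[V]$. By \eqref{eq:kraft}, its dimension is less than $\prod_vr_v$.

Condition on the other centres and choose a tensor $A\perp H$ of unit Frobenius norm. The distance $h_s$ from row $s$ to the span of the other rows satisfies
\[
h_s\ge\Big|\Big\langle A,\bigotimes_v\mu^{(v)}_{s_v}\Big\rangle\Big| .
\]
If $\|M\|_F=1$ and $g$ is standard Gaussian, then for $u>0$,
\[
\EE e^{-u\|Mg\|^2}=\prod_k\{1+2u\sigma_k^2(M)\}^{-1/2}\le(1+2u)^{-1/2}.
\]
Markov's inequality with $u=1/(2t^2)$ gives $\PP(\|Mg\|\le t)\le e^{1/2}t\le2t$. Contract $A$ with the $V$ independent vectors $\mu^{(v)}_{s_v}$ one at a time. Conditionally on the earlier ones, each contraction multiplies the Frobenius norm by more than $t$, except with probability at most $2t$. Hence $\PP(h_s\le t^V)\le2Vt$.

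Take $t=\delta/(2VK)$ and a union bound over $s$. Every unit vector $w\in\R^K$ has an entry with $|w_s|\ge K^{-1/2}$, and $\|B^\top w\|\ge|w_s|h_s$. Thus $\sigma_K(B)\ge K^{-1/2}t^V$ with probability at least $1-\delta$. \qed

\end{document}
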